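# A SHORT PROOF OF THE DUALITY GAP ESTIMATE FOR BOX CONSTRAINED NONCONVEX QUADRATIC PROGRAMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Xia, Sun, Li, and Zheng bounded the duality gap of a box constrained quadratic program from below by means of a parameterized distance $\delta(\theta)$, under the assumption $\delta(0)>0$. They also showed that the best parameter $\theta^*$ lies in $(0,1)$ and satisfies a balance equation. We give a short, self-contained proof of their full theorem. We define $\theta^*$ explicitly, by minimizing the larger of two residuals over the box, and obtain its properties from one update of the dual multiplier and one move toward a vertex. The proof needs no semidefinite duality, no computation in an eigenbasis, and no continuity of $\delta$. Under the same assumption, we show that the estimate is always strict, although no universal factor larger than one can be inserted in it. The method also recovers the second-order cone description of $\theta^*$ and, when the optimal Lagrangian has a nonzero Hessian, the extension to linear equality constraints.

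**Key words.** box constrained quadratic program, Lagrangian dual, duality gap, min-max formula

**AMS subject classifications.** 90C20, 90C26, 90C46

## 1. Introduction

This paper concerns the problem

$$
(P)\qquad \min\{f(x):=x^TQx+2c^Tx \mid x\in B\},\qquad B=[-1,1]^n,
$$

where $Q$ is a symmetric matrix of order $n$ and $c\in\mathbb R^n$. Attaching multipliers to the constraints $x_i^2\le 1$ gives

$$
L(x,\lambda)=f(x)+\sum_{i=1}^n\lambda_i(x_i^2-1),\qquad d(\lambda)=\inf_{x\in\mathbb R^n}L(x,\lambda),
$$

and the dual problem

$$
(D)\qquad \max_{\lambda\ge 0}\ d(\lambda).
$$

Problem (P) is NP-hard, whereas (D) is equivalent to Shor's semidefinite programming (SDP) relaxation [6]. Write $v(\cdot)$ for optimal values. Any positive lower estimate of the gap $v(P)-v(D)$ improves the SDP bound.

Malik et al. [3] obtained such an estimate for homogeneous binary quadratic programs. Sun et al. [7] estimated the gap of a binary program through the distance from $\{-1,1\}^n$ to an affine set, and Xia et al. [8] introduced a weighted distance. Zheng et al. treated binary programs with linear equations [12] and quadratic knapsack problems [13]. A related scheme for the simplex is given in [9].

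For (P), the estimate is due to Xia, Sun, Li, and Zheng [10, Theorem 3.1]. A point of the box can violate complementarity as well as stationarity, and they trade one violation against the other through a parameter $\theta$. Their proof, the only one we know of, has three stages:

1. Conic duality and the optimality conditions of a primal-dual SDP pair show that the optimal Lagrangian has a stationary point in $B$.
2. The dual value, the Lagrangian, and a distance $\delta(\theta)$ are computed in an eigenbasis, and a case distinction gives a bound for each $\theta$.
3. The best parameter $\theta^*$ is located as the crossing point of two curves. This uses the continuity of $\delta$, which is stated there without proof.

We replace the first stage by a single explicit update of the multiplier. We replace the other two by starting from the answer: up to scaling, $\theta^*$ is the minimum over $B$ of the larger of the two violations. With this definition the bound is immediate. The balance equation and the inequality $\theta^*<1$ both follow from one observation, that moving toward a nearest vertex reduces a violation of complementarity.

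Sections 2 and 3 contain the whole proof, which consists of Lemma 2.1 and the proof of Theorem 3.1. Nothing after that proof is needed for it. The rest of section 3 examines the sharpness of the estimate. Sections 4 and 5 apply the same method to the computation of $\theta^*$ and to equality constraints, and section 6 concludes.

Norms and distances are Euclidean, $e$ is the all-ones vector, and $M^+$ is the Moore–Penrose inverse of $M$. We write $M\succeq0$ when $M$ is positive semidefinite.

## 2. Lagrangian dual and stationary points

The function $d$ is upper semicontinuous, is finite at $te$ for large $t$, and satisfies $d(\lambda)\le L(0,\lambda)=-e^T\lambda$. Hence $v(D)$ is finite and attained. Fix any optimal solution $\lambda^*$ of (D) and set

$$
Q^*=Q+\operatorname{diag}(\lambda^*),\qquad C=\{x\in\mathbb R^n\mid Q^*x+c=0\}.
$$

Since $L(\cdot,\lambda^*)$ is bounded below, $Q^*\succeq0$. Thus $L(\cdot,\lambda^*)$ is convex, and $C$ is its set of minimizers over $\mathbb R^n$.

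**Lemma 2.1.** *There is a point $z\in C\cap B$.*

*Proof.* Let $z$ minimize $L(\cdot,\lambda^*)$ over $B$. Put $g=Q^*z+c$ and $u_i=|g_i|$. If $g_i\ne0$, minimality in the $i$th coordinate forces $z_i=-\operatorname{sign}g_i$. Hence

$$
g_i+u_iz_i=0,\qquad u_i(z_i^2-1)=0,\qquad i=1,\dots,n. \tag{2.1}
$$

By the first equation, $z$ is a stationary point, and so a global minimizer, of the convex function $L(\cdot,\lambda^*+u)$. By the second equation and the optimality of $\lambda^*$,

$$
L(z,\lambda^*)=L(z,\lambda^*+u)=d(\lambda^*+u)\le d(\lambda^*).
$$

So $z$ minimizes $L(\cdot,\lambda^*)$ over $\mathbb R^n$, that is, $z\in C$. ∎

*Remark 2.1.* The statement of the lemma is [10, Proposition 2.2(i)], where it is deduced from SDP duality. For binary programs, the agreement between the Lagrangian bound and the best diagonal convexification over the box goes back to Poljak, Rendl, and Wolkowicz [5]. Reading a multiplier off the gradient is a familiar device in global optimality conditions [1], [2].

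## 3. Estimation of the gap

Let $J^*=\{i\mid\lambda_i^*>0\}$. Following [10], define for $\theta\in[0,1]$

$$
\Lambda(\theta)=\{x\in B\mid 1-x_i^2\le\theta\ \text{ for all } i\in J^*\},\qquad \delta(\theta)=\operatorname{dist}(C,\Lambda(\theta)).
$$

The hypotheses of the theorem are $J^*\neq\varnothing$ and $\delta(0)>0$. They imply $Q^*\ne0$, since otherwise the nonempty set $C$ would be all of $\mathbb R^n$. Let $\xi$ be the smallest positive eigenvalue of $Q^*$, denoted $\xi_{r+1}$ in [10], and put

$$
\alpha=\min_{i\in J^*}\lambda_i^*,\qquad \phi(\theta)=\min\{\alpha\theta,\ \xi\delta^2(\theta)\}.
$$

We measure the violations of complementarity and stationarity by the continuous functions

$$
p(x)=\alpha\max_{i\in J^*}(1-x_i^2),\qquad q(x)=\xi\operatorname{dist}^2(x,C),
$$

both nonnegative on $B$, and we set

$$
\gamma=\min_{x\in B}\max\{p(x),q(x)\}. \tag{3.1}
$$

In this notation, the definition of $\delta$ reads

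$$
\xi\delta^2(\theta)=\min\{q(x)\mid x\in B,\ p(x)\le\alpha\theta\}. \tag{3.2}
$$

The following is [10, Theorem 3.1], with a formula for $\theta^*$ added.

**Theorem 3.1.** *If $J^*\ne\varnothing$ and $\delta(0)>0$, then*

$$
v(P)-v(D)\ge\max_{\theta\in[0,1]}\phi(\theta),
$$

*and exactly one $\theta^*\in(0,1)$ satisfies*

$$
\max_{\theta\in[0,1]}\phi(\theta)=\xi\delta^2(\theta^*)=\alpha\theta^*. \tag{3.3}
$$

*It is $\theta^*=\gamma/\alpha$.*

*Proof.* Take $z$ from Lemma 2.1, so that $C=z+\ker Q^*$ and $L(z,\lambda^*)=v(D)$. Expanding $L(\cdot,\lambda^*)$ about its stationary point $z$ gives, for $x\in B$,

$$
f(x)-v(D)=\sum_{i\in J^*}\lambda_i^*(1-x_i^2)+(x-z)^TQ^*(x-z)\ \ge\ p(x)+q(x). \tag{3.4}
$$

Here we used the Rayleigh bound $y^TQ^*y\ge\xi\operatorname{dist}^2(y,\ker Q^*)$. Hence $v(P)-v(D)\ge\gamma$.

Let $\bar x$ attain the minimum in (3.1). We have $\gamma>0$, since otherwise $\bar x\in C\cap\Lambda(0)$. We claim that

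$$
x\in B,\quad p(x)\le\gamma\qquad\Longrightarrow\qquad q(x)\ge\gamma. \tag{3.5}
$$

Suppose instead that $q(x)<\gamma$, and move $x$ slightly toward a nearest vertex of $B$. Each term $1-x_i^2$ either stays zero or strictly decreases, so $p<\gamma$ at the new point. By continuity $q<\gamma$ there as well, which contradicts (3.1).

Put $\theta^*=\gamma/\alpha$. Since $q(z)=0$, (3.5) gives $\gamma<p(z)\le\alpha$, so $\theta^*\in(0,1)$. By (3.2) and (3.5),

$$
\gamma\le\xi\delta^2(\theta^*)\le q(\bar x)\le\gamma,
$$

and therefore $\phi(\theta^*)=\xi\delta^2(\theta^*)=\alpha\theta^*=\gamma$. Finally, $\phi(\theta)\le\alpha\theta\le\gamma$ for $\theta\le\theta^*$, and $\phi(\theta)\le q(\bar x)\le\gamma$ for $\theta\ge\theta^*$ by (3.2). Thus $\max\phi=\gamma$, which proves the bound and (3.3). Since $\alpha>0$, (3.3) determines $\theta^*$. ∎

*Remark 3.1.* The identity in (3.4) is a coordinate-free form of [10, Lemma 3.1], and $p$ and $q$ correspond to the two cases distinguished in [10]. What differs here is the use of (3.1) and (3.5) in place of an analysis of the function $\delta$. In the language of bicriteria optimization, (3.1) and (3.2) are the standard Chebyshev and $\varepsilon$-constraint scalarizations of the pair $(p,q)$; see [4].

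The proof in [10] also asserts that $\phi$ has only one maximizer. Moving toward $z$ instead of a vertex proves this, and shows in addition that the estimate is never attained.

**Corollary 3.1.** *Under the hypotheses of Theorem 3.1, $\theta^*$ is the only maximizer of $\phi$ on $[0,1]$, and*

$$
v(P)-v(D)\ \ge\ \min_{x\in B}\{p(x)+q(x)\}\ >\ \xi\delta^2(\theta^*).
$$

*Proof.* Since $C$ is affine and contains $z$, we have $q(x+t(z-x))=(1-t)^2q(x)$. As $z\in B$, every point of $B$ with $q\le\gamma$ is thus a limit of points of $B$ with $q<\gamma$.

If $\theta>\theta^*$, then $p(\bar x)<\alpha\theta$, so such points near $\bar x$ are feasible in (3.2) and $\phi(\theta)<\gamma$. If $\theta<\theta^*$, then $\phi(\theta)\le\alpha\theta<\gamma$.

By (3.5), $p>\gamma$ at all points of $B$ with $q<\gamma$. Passing to limits, $p\ge\gamma$ at all points of $B$ with $q\le\gamma$. A point of $B$ with $p+q\le\gamma$ would therefore have both $p\ge\gamma$ and, by (3.5), $q\ge\gamma$. This is impossible, and (3.4) completes the proof. ∎

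Nevertheless, the estimate cannot be multiplied by any universal constant larger than one.

*Example 3.1.* Let $n=2$ and $f(x)=2x_1x_2+2a(x_1+x_2)$ with $0<a<1/2$. Since $f$ is affine in each variable, it is minimized at a vertex, and $v(P)=-2$. Also

$$
L(x,e)=(x_1+x_2+a)^2-2-a^2.
$$

Consider the two points $(-a/2\pm s,\,-a/2\mp s)$ with $s^2=1-a^2/4$. Each $x_i^2$ has average $1$ over them, so $L(\cdot,\lambda)$ has average $-2-a^2$ for every $\lambda$. Hence $\lambda^*=e$ is optimal and the gap is $a^2$.

Here $\alpha=1$, $\xi=2$, and $q(x)=(x_1+x_2+a)^2$. At every vertex $|x_1+x_2+a|\ge a$, so $\delta(0)>0$. Since $1-|\bar x_i|\le1-\bar x_i^2\le\gamma\le a^2$, comparison with a vertex nearest to $\bar x$ gives $\sqrt\gamma\ge|\bar x_1+\bar x_2+a|\ge a-2a^2$. Consequently

$$
1<\frac{v(P)-v(D)}{\xi\delta^2(\theta^*)}\le\frac1{(1-2a)^2},
$$

and the right side tends to $1$ as $a\to0$.

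## 4. Computation of the estimate

In [10, section 4], $\theta^*$ is computed from a family of second-order cone programs, after an interchange of a maximum and a minimum. Formula (3.1) leads to these programs directly.

Say that $\Omega\subseteq\{-1,1\}^{J^*}$ *covers* $C$ if for each $x\in C$ some $\omega\in\Omega$ satisfies $\omega_ix_i\ge0$ for all $i\in J^*$. For $\omega\in\Omega$, let $\sigma_\omega$ be the optimal value of

$$
\begin{aligned}
\max\ \ &\sigma\\
\text{s.t. }\ &\xi\|x-y\|^2+\alpha\sigma^2\le\alpha,\\
&x\in C,\quad y\in B,\quad \sigma\ge0,\\
&\omega_iy_i\ge\sigma,\quad i\in J^*,
\end{aligned}
\tag{4.1}
$$

with $\sigma_\omega=0$ if (4.1) is infeasible.

**Proposition 4.1.** *If the hypotheses of Theorem 3.1 hold and $\Omega$ covers $C$, then $\theta^*=1-\max_{\omega\in\Omega}\sigma_\omega^2$.*

*Proof.* Let $\sigma\in[0,1]$. By (3.1), $\theta^*\le1-\sigma^2$ holds exactly when some $x\in C$ and $y\in B$ satisfy

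$$
\xi\|x-y\|^2\le\alpha(1-\sigma^2),\qquad |y_i|\ge\sigma\quad(i\in J^*).
$$

Every feasible point of (4.1) satisfies these conditions. Conversely, given such $x$ and $y$, choose $\omega\in\Omega$ with $\omega_ix_i\ge0$ and replace $y_i$ by $\omega_i|y_i|$ for all $i\in J^*$. This does not increase $\|x-y\|$, so it produces a feasible point of (4.1). ∎

As in [10], a cover is supplied by the cells into which the hyperplanes $x_i=0$, $i\in J^*$, divide $C$. A coordinate that vanishes on all of $C$ is given the sign $+1$. For fixed $r=\dim C$, there are $O(n^r)$ cells [11].

## 5. Extension to linear equality constraints

Let $S=\{x\mid Ax=b\}$, assume $B\cap S\neq\varnothing$, and consider

$$
(P_e)\qquad\min\{f(x)\mid x\in B\cap S\}.
$$

Its dual $(D_e)$ maximizes $\inf_xL_e(x,\lambda,\mu)$ over $\lambda\ge0$ and unrestricted $\mu$, where

$$
L_e(x,\lambda,\mu)=L(x,\lambda)+\mu^T(Ax-b).
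$$

Suppose that $(\lambda^*,\mu^*)$ is optimal for $(D_e)$, and define $Q^*$, $J^*$, $\Lambda(\theta)$, $\alpha$, $\xi$, and $p$ from this $\lambda^*$ as before. Again $Q^*\succeq0$. Put

$$
C_e=\{x\mid Q^*x+c+\tfrac12A^T\mu^*=0\},\qquad\delta_e(\theta)=\operatorname{dist}(C_e\cap S,\Lambda(\theta)).
$$

Let the columns of $V_0$ and $V_1$ be orthonormal bases of the kernel and the range of $Q^*$, and let $M=AV_0$. Let $\kappa$ be the largest eigenvalue of $V_1^TA^T(MM^T)^+AV_1$, with $\kappa=0$ if the kernel is trivial.

The next result is [10, Theorem 6.1]. The hypothesis $Q^*\ne0$ is implicit there, since it is needed to define $\xi$.

**Theorem 5.1.** *If $Q^*\ne0$, $J^*\ne\varnothing$, and $\delta_e(0)>0$, then for some $\theta^*\in(0,1)$,*

$$
v(P_e)-v(D_e)\ge\frac{\xi}{1+\kappa}\,\delta_e^2(\theta^*)=\alpha\theta^*.
$$

*Proof.* Let $z$ minimize $L_e(\cdot,\lambda^*,\mu^*)$ over $B\cap S$. The constraints are linear, so the KKT conditions hold. They give a vector $\nu$ such that $g=Q^*z+c+\frac12A^T(\mu^*+\nu)$ satisfies $z_i=-\operatorname{sign}g_i$ whenever $g_i\ne0$. Thus (2.1) holds with $u_i=|g_i|$. As in Lemma 2.1,

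$$
L_e(z,\lambda^*,\mu^*)=L_e(z,\lambda^*+u,\mu^*+\nu)=\inf_xL_e(x,\lambda^*+u,\mu^*+\nu)\le v(D_e),
$$

and so $z\in C_e\cap S\cap B$.

For $x\in S$, write $x-z=V_0s+V_1t$. Then $Ms=-AV_1t$. The vector $s'=-M^+AV_1t$ solves the same equation, and $\|s'\|^2\le\kappa\|t\|^2$ because $(M^+)^TM^+=(MM^T)^+$. Since $z+V_0(s-s')\in C_e\cap S$,

$$
\operatorname{dist}^2(x,C_e\cap S)\le\|s'\|^2+\|t\|^2\le(1+\kappa)\|t\|^2\le\frac{1+\kappa}{\xi}(x-z)^TQ^*(x-z).
$$

Put $q_e(x)=\frac{\xi}{1+\kappa}\operatorname{dist}^2(x,C_e\cap S)$. Expanding about $z$ as in (3.4) gives $f-v(D_e)\ge p+q_e$ on $B\cap S$. Hence

$$
v(P_e)-v(D_e)\ge\min_{x\in B}\max\{p(x),q_e(x)\}.
$$

After its first paragraph, the proof of Theorem 3.1 uses only that $\alpha,\xi>0$ and that $C$ is a closed set meeting $B$ but not $\Lambda(0)$. It therefore applies with $C_e\cap S$ and $\xi/(1+\kappa)$ in place of $C$ and $\xi$. It shows that the last minimum equals $\alpha\theta^*=\xi\delta_e^2(\theta^*)/(1+\kappa)$ for some $\theta^*\in(0,1)$. ∎

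## 6. Conclusions

The estimate of Xia, Sun, Li, and Zheng equals the least value over the box of the larger of two residuals. With this description, their theorem follows from a multiplier update and a move toward a vertex, and their cone programs and equality constrained bound follow with little extra work. Under the hypotheses of Theorem 3.1, minimizing the sum of the two residuals gives a strictly better estimate. We have not studied the cost of computing that estimate.
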